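# A short convergence proof for a tensor trust-region model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang and Liu stated a global convergence theorem for a tensor trust-region method for nonlinear equations. It assumes a bounded level set, a twice continuously differentiable system, a gradient error of the order of the trial step, and two-sided bounds on the quasi-Newton matrices $B_k$. This note contains the following: (i) a direct proof, which consists in showing that one fixed vector stays feasible throughout each inner cycle; (ii) a Q-linear rate for the residual, obtained from the same argument; (iii) two examples that settle how the assumptions must be read. In (i) and (ii), the lower bound on $B_k$ means $\|B_kz\|\ge M_s\|z\|$, which is how the original proof uses it. With only the printed inequality $\|B_k\|\ge M_s$, we prove that $B_kS(x_k)\to0$ along any infinite run, and we show that $S(x_k)\to0$ can fail.

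**MSC:** 65K05; 90C26

**Keywords:** Tensor model; Trust region; Nonlinear equations; Global convergence

## 1 Introduction

Consider the system

$$S(x)=0,\quad x\in\Re^n, \tag{1.1}$$

with $S:\Re^n\to\Re^n$ continuously differentiable, and its norm function $\beta(x)=\frac12\|S(x)\|^2$. Norms are Euclidean. A trust-region (TR) method minimizes a model of $\beta$ over a ball, and shrinks the ball until $\beta$ achieves a fixed fraction of the predicted decrease.

Zhang and Wang [10] used the Gauss–Newton model with radii $c^p\|S(x_k)\|^\gamma$. Yuan, Wei and Lu [9] put a BFGS matrix in place of the Jacobian. Wang and Liu [8] added a rank-one second-order term, in the tradition of the tensor methods of Schnabel and Frank [7]. Their main result [8, Theorem 3.5] says that the residual tends to zero. Its proof uses four lemmas, followed by a contradiction argument in which a summable series forces the radii to zero along a subsequence and the last rejected subproblems are then reexamined. We know of no other proof for this algorithm.

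The simplest related analysis that we know is that of Curtis, Lubberts and Robinson [3], for quadratic models with exact gradients and radii proportional to the gradient norm. It already avoids subsequences and gives a decrease proportional to the squared gradient norm. Its first-order part quotes the Cauchy decrease theorem from [2], estimates the model error, bounds the radius factor below by an induction with two cases, and then derives the decrease and counts the rejections. Rieussec and Bastin [6] give a recent general treatment of radius rules, also built on Cauchy decrease and a lower bound for the radius. These results do not apply as stated to the method of [8], whose model is quartic and has an inexact gradient.

Are all these stages needed? We show that Taylor's formula and one observation suffice: *a rejection never removes a suitably short gradient step from the trust region*. This observation does the work of the Cauchy decrease lemma, the radius bound and the termination lemma together. The resulting argument has no minimization along a ray, no distinction between large and small radii, no limit of ratios and no subsequence.

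The underlying ideas are classical. Comparison with a gradient step goes back to Powell [5], and a uniform admissible step length to Armijo [1]. That rejection requires a radius which is large relative to the gradient is standard; see [2] and [6, Corollary 2.3]. The passage from sufficient decrease to a linear rate is Polyak's [4]. Our contribution is to reduce the proof to a single invariant and to determine what the assumptions must mean. No result from these works is assumed.

Section 2 recalls the algorithm, Sect. 3 contains the whole proof, and Sect. 4 gives the two examples.

## 2 Motivation and the tensor trust-region model

Write $S_k=S(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=S_{k+1}-S_k$, and let $s_{-1}$ be any fixed vector. The subproblem of [8] is

$$\begin{aligned}&\text{Min}\quad N_k(d)=\frac12\Bigl\|S_k+B_kd+\frac32\bigl(s_{k-1}^Td\bigr)^2s_{k-1}\Bigr\|^2,\\ &\|d\|\le\triangle_k^p:=c^p\|S_k\|^\gamma.\end{aligned}\tag{2.1}$$

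We allow every $\gamma\in(0,1]$. This covers the range $0.5<\gamma<1$ and the value $\gamma=1$, both of which occur in [8]. The matrix $B_k=H_k^{-1}$ comes from the recursion

$$H_{k+1}=V_k^TH_kV_k+\frac{s_ks_k^T}{s_k^Ty_k},\qquad V_k=I-\frac{y_ks_k^T}{s_k^Ty_k},\tag{2.2}$$

which the limited-memory form unrolls over the last $m$ pairs. Only pairs with $s_k^Ty_k>0$ are used. Such an update preserves symmetry and positive definiteness, since both summands are positive semidefinite and $V_kz=z$ whenever $s_k^Tz=0$. The convergence proof needs nothing else about (2.2).

The actual and predicted changes of $\beta$ are

$$Ad_k(d)=\beta(x_k+d)-\beta(x_k),\qquad Pd_k(d)=N_k(d)-N_k(0).$$

**Algorithm 1** ([8])

- **Initial:** Choose $\rho,c\in(0,1)$, $\epsilon\ge0$, $x_0\in\Re^n$ and a symmetric positive definite $B_0$. Put $k=p=0$.
- **Step 1:** If $\|S_k\|<\epsilon$ or $S_k=0$, stop.
- **Step 2:** Let $d_k^p$ be a solution of (2.1).
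- **Step 3:** If $r_k^p:=Ad_k(d_k^p)/Pd_k(d_k^p)<\rho$, reject $d_k^p$, increase $p$ by one and return to Step 2.
- **Step 4:** Put $x_{k+1}=x_k+d_k^p$. Apply (2.2) if $s_k^Ty_k>0$, and keep $B_{k+1}=B_k$ otherwise.
- **Step 5:** Increase $k$ by one, reset $p=0$ and return to Step 1.

**Remark** The loop formed by Steps 2 and 3 is the *inner cycle*. In [8] the tolerance $\epsilon$ is positive. We admit $\epsilon=0$ as well.

The proof is motivated by a comparison of orders. Put

$$g_k=B_kS_k=\nabla N_k(0).$$

For small $t$, the step $-tg_k$ lowers the model by about $t\|g_k\|^2$. On a ball of comparable size, the model error is only of order $t^2\|g_k\|^2$. The inner cycle should therefore end before this step becomes infeasible.

## 3 Convergence results

As in [8, (2.1)–(2.2)], the linearization of $S$ is written $S(x)+\nabla S(x)^Td$, so that $\nabla\beta(x)=\nabla S(x)S(x)$.

**Assumption i**

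- **(A)** The set $\Omega=\{x\mid\beta(x)\le\beta(x_0)\}$ is bounded.
- **(B)** $S$ is twice continuously differentiable on an open set $\Omega_1\supset\Omega$.
- **(C)** There is a constant $C$ such that every computed trial step satisfies
$$\|\nabla\beta(x_k)-g_k\|=\bigl\|[\nabla S(x_k)-B_k]S_k\bigr\|\le C\|d_k^p\|.$$
- **(D)** There are constants $0<M_s\le M_l$ such that
$$M_s\|z\|\le\|B_kz\|\le M_l\|z\|\quad\text{for all }k\text{ and all }z\in\Re^n.$$

Condition (D) is printed in [8] as $M_s\le\|B_k\|\le M_l$. It is used there in the sense above, to pass from $B_kS_k\to0$ to $S_k\to0$. Section 4 shows that the theorem is false under the literal reading. We use the lower bound only at the very end of the proof.

Let $R=\|S_0\|^\gamma$. We first record Taylor's formula with a uniform constant.

**Lemma 3.1** *Let* (A), (B) *and the upper bound in* (D) *hold. There is a constant $K>0$, independent of $k$, such that if $x_0,\dots,x_k\in\Omega$ and $\|d\|\le R$, then*

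$$\bigl|Pd_k(d)-g_k^Td\bigr|\le K\|d\|^2,\qquad\bigl|Ad_k(d)-\nabla\beta(x_k)^Td\bigr|\le K\|d\|^2.\tag{3.1}$$

*Proof* We have $\|S_k\|\le\|S_0\|$, $\|B_k\|\le M_l$ and $\|s_{k-1}\|\le\max\{R,\|s_{-1}\|\}$. Thus $Pd_k$ is a polynomial of degree at most four with uniformly bounded coefficients. Its constant term is zero and its linear part is $g_k^Td$, which gives the first bound.

Since $\Omega$ is compact, its closed $\eta$-neighborhood lies in $\Omega_1$ for some $\eta>0$. For $x\in\Omega$, the quotient $|\beta(x+d)-\beta(x)-\nabla\beta(x)^Td|/\|d\|^2$ is uniformly bounded on $0<\|d\|\le\eta$ by Taylor's formula, and on $\eta\le\|d\|\le R$ by continuity and compactness. This gives the second bound. □

**Theorem 3.2** *Let* (A)–(C) *and the upper bound in* (D) *hold. Then every inner cycle is finite, and there is a constant $\theta>0$ such that every iteration satisfies*

$$\beta(x_{k+1})\le\beta(x_k)-\theta\|B_kS_k\|^2.\tag{3.2}$$

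*If the lower bound in* (D) *also holds, then Algorithm* 1 *either stops after finitely many iterations or produces an infinite sequence with*

$$\lim_{k\to\infty}\|S(x_k)\|=0,$$

*and the convergence of $\|S(x_k)\|$ is Q-linear.*

*Proof* Enlarge $K$ so that $K\ge C$, and fix $t>0$ with

$$tM_l\|S_0\|^{1-\gamma}\le1,\qquad 6Kt\le(1-\rho)c^2.\tag{3.3}$$

Suppose that $x_0,\dots,x_k\in\Omega$ and that the algorithm does not stop at $x_k$. Then $v=-tg_k$ is nonzero. We claim that *$v$ is feasible for every subproblem of the inner cycle at $x_k$*.

This holds for $p=0$, because $\|v\|\le tM_l\|S_k\|\le\|S_k\|^\gamma$. Suppose that it holds for the radius $\triangle=\triangle_k^p\le R$, and let $d=d_k^p$. The minimality of $d$, (3.1) and $Kt\le\frac12$ give

$$Pd_k(d)\le Pd_k(v)\le-\frac{\|v\|^2}{t}+K\|v\|^2\le-\frac{\|v\|^2}{2t}<0.\tag{3.4}$$

If $d$ is rejected, then $Ad_k(d)>\rho Pd_k(d)$, and so

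$$3K\triangle^2\ \ge\ Ad_k(d)-Pd_k(d)\ >\ -(1-\rho)Pd_k(d)\ \ge\ \frac{3K\|v\|^2}{c^2}.$$

The first inequality comes from (3.1) and (C), and the last from (3.4) and (3.3). Hence $\|v\|<c\triangle=\triangle_k^{p+1}$, which proves the claim.

Since $v\ne0$ and $c^p\to0$, the claim shows that the inner cycle ends. Its accepted step $d$ satisfies (3.4), so

$$\beta(x_{k+1})-\beta(x_k)\le\rho Pd_k(d)\le-\tfrac12\rho t\|g_k\|^2.$$

In particular $x_{k+1}\in\Omega$, and (3.2) follows by induction, with $\theta=\rho t/2$.

Finally, the lower bound in (D) turns (3.2) into

$$\beta(x_{k+1})\le\bigl(1-\rho tM_s^2\bigr)\beta(x_k),$$

which gives the remaining assertions. □

**Remark** Summing (3.2) gives $\sum_k\|B_kS_k\|^2\le\beta(x_0)/\theta$. Thus the limit $B_kS_k\to0$, which is [8, (3.9)], holds along any infinite run with no lower bound on $B_k$. Under the whole of Assumption i, a tolerance $\epsilon>0$ is reached in $O(\log(1/\epsilon))$ outer iterations as $\epsilon\to0$.

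## 4 Examples

The two problems below justify our reading of (D) and (C). They play no part in the proof of Theorem 3.2. In both, $\gamma\in(0,1]$ and $\epsilon\in[0,1)$ are arbitrary.

### 4.1 Problems

**Problem 1** Take $c=1/4$, $\rho=1/100$ and a large integer $\nu$. For $k\ge-1$ put

$$h_k=4^{-k-\nu},\qquad a_k=1+h_k^4,\qquad\delta_k=h_ka_k^\gamma,\qquad u_k=\sum_{j\ge k}\delta_j,$$

and for $k\ge0$ put

$$b_k=\frac{a_{k-1}-a_k}{\delta_{k-1}}=\frac{255}{4}h_k^3\bigl(1+O(h_k^4)\bigr).$$

All $O$-constants in this example are independent of $k$ and $\nu$. Define $f:\Re\to\Re$ as follows.

- For $u\le0$, let $f(u)=1+u^4$.
- On $[u_{k+1},u_k]$, $k\ge0$, let $f$ be the polynomial of degree at most five with $(f,f',f'')(u_j)=(a_j,b_j,0)$ for $j=k,k+1$.
- For $u\ge u_0$, let $f(u)=a_0+b_0(u-u_0)-(u-u_0)^3$.

The system is $S(u,w)=(f(u),w)^T$.

Initial data: $x_0=(u_0,0)^T$, $s_{-1}=(-\delta_{-1},0)^T$, $B_0=\operatorname{diag}(b_0,1)$.

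**Problem 2** Take any $c,\rho\in(0,1)$ and the linear system $S(x)=Jx$, with

$$J=\frac1{25}\begin{pmatrix}1&-2\\1&0\end{pmatrix},\qquad B_0=\frac1{25}\begin{pmatrix}1&1\\1&2\end{pmatrix}.$$

Initial data: $x_0=J^{-1}(1,0)^T$, $s_{-1}=0$.

### 4.2 Results and discussion

**Proposition 4.1** *For large $\nu$, Problem* 1 *has a solution, satisfies* (A)–(C) *with $C=0$, and has $\|B_k\|=1$ for all $k$. Nevertheless, Algorithm* 1 *produces an infinite sequence with $\|S(x_k)\|\to1$.*

*Proof* When $[u_{k+1},u_k]$ is rescaled to unit length, all interpolation data of $f-1$ are $O(h_k^4)$. Hence $(f-1)^{(i)}=O(h_k^{4-i})$ on that interval for $i=0,1,2$. It follows that $f$ is $C^2$ at $0$, and therefore everywhere. Also $f(u)\to+\infty$ as $u\to-\infty$ and $f(u)\to-\infty$ as $u\to+\infty$. So $S$ has a zero, and (A) and (B) hold with $\Omega_1=\Re^2$.

We show by induction that $x_k=(u_k,0)^T$ and $B_k=\operatorname{diag}(b_k,1)$. If this holds up to index $k$, then

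$$N_k(d)=\tfrac12\psi(d_1)^2+\tfrac12d_2^2,\qquad\psi(\tau)=a_k+b_k\tau-\tfrac32\delta_{k-1}^3\tau^2.$$

For large $\nu$, every radius $\triangle=\triangle_k^p$ is at most $2$, and $\psi>0$ on $[-2,2]$. Both nonconstant terms of $\psi$ are minimized on $[-\triangle,\triangle]$ at $-\triangle$, the linear one uniquely. Therefore $d_k^p=(-\triangle,0)^T$ and $Pd_k(d_k^p)<0$.

If $p<k+\nu$, then $\triangle\ge4\delta_k$, while $u_k\le\frac43\delta_k$. Thus $u_k-\triangle<-h_k$ and $f(u_k-\triangle)>a_k$, so the step is rejected. If $p=k+\nu$, then $\triangle=\delta_k$ and

$$r_k^p=\frac{a_k^2-a_{k+1}^2}{a_k^2-\psi(-\delta_k)^2}=\frac{b_{k+1}\delta_k\,(1+O(h_k))}{b_k\delta_k+\frac32\delta_{k-1}^3\delta_k^2}=\frac1{64}+O(h_k)>\rho.$$

Hence $x_{k+1}=(u_{k+1},0)^T$ and $y_k=b_{k+1}s_k$. So $s_k^Ty_k>0$ and $V_k=\operatorname{diag}(0,1)$, and (2.2) gives $B_{k+1}=\operatorname{diag}(b_{k+1},1)$. This completes the induction.

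Each $B_k$ is the exact Jacobian at $x_k$ and is symmetric, so (C) holds with $C=0$. Moreover $\|B_k\|=1$ and $\|S(x_k)\|=a_k\downarrow1$. □

A lower bound on the norm of $B_k$ is therefore not enough. The second example concerns the transpose in (C). The symbol $\nabla S$ is used in [8] both for the Jacobian $J$ and for $J^T$. The proof of [8, Lemma 3.2] needs a bound on $(J^T-B_k)S_k$, which is our (C). A bound on $(J-B_k)S_k$ cannot replace it.

**Proposition 4.2** *Problem* 2 *satisfies* (A), (B), (D) *and $(J-B_0)S_0=0$, but its first inner cycle never ends.*

*Proof* The stated conditions hold because $J$ is nonsingular, $B_0$ is positive definite, $S_0=(1,0)^T$, and $J$ and $B_0$ have the same first column. By the multiplier rule, each trial step $d$ satisfies $(B_0^2+25^{-2}\ell I)d=-B_0S_0$ for some $\ell\ge0$, that is,

$$d=-\frac{25\,(\ell+2,\ \ell-1)^T}{\ell^2+7\ell+1}.$$

If $\ell\le4$, then $\|d\|\ge50/45>1$, which is infeasible. Hence $\ell>4$ and

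$$Ad_0(d)\ge S_0^TJd=\frac{\ell-4}{\ell^2+7\ell+1}>0.$$

Since $g_0\ne0$, we have $Pd_0(d)<0$. Every trial step is therefore rejected. □

## 5 Conclusions

This note has established two facts about the tensor trust-region method of Wang and Liu.

(1) Under Assumption i, the vector $-tB_kS(x_k)$, with one value of $t$ for the whole run, stays feasible throughout each inner cycle. Finite inner cycles, global convergence and a Q-linear rate for the residual all follow from this.

(2) The convergence statement becomes false if the lower bound in (D) is imposed only on $\|B_k\|$, or if (C) is stated with the untransposed Jacobian.
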